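# Off-Policy Natural Actor-Critic Attains the Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of off-policy learning in tabular discounted Markov decision processes, including its leading constant, and show that a natural actor-critic (NAC) algorithm attains it. Suppose there are $S$ states and $A$ actions, and the behavior policy visits each state-action pair with frequency at least $M_{\min}$. From one trajectory of length $N$, the last iterate of our algorithm has expected optimality gap at most
$$(1+o(1))\sqrt{\frac{\log (SA)}{2NM_{\min}}}\;\sum_{k\ge1}\sqrt k\,\gamma^k .$$
No algorithm does better in the worst case when $S\to\infty$ and $(1-\gamma)\log S=o(\log A)$. As $\gamma\to1$, the optimal sample complexity is therefore asymptotic to $\frac{\boldsymbol\pi}{8}\log(SA)/(M_{\min}(1-\gamma)^3\epsilon^2)$, where $\boldsymbol\pi=3.14\ldots$ The constant comes from a sharp form of the total-variance inequality for value functions.

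## 1 Introduction

In reinforcement learning (RL), an agent must find a good policy for a Markov decision process (MDP) whose transition law it sees only through samples. Actor-critic methods split this task in two. A critic estimates action values, and an actor moves the policy toward the actions that the critic favors. When the actor follows the natural policy gradient [13], the method is called natural actor-critic.

*Off-policy Actor-Critic.* Often the only data available are one trajectory of a fixed behavior policy $\pi_b$. Write $H=(1-\gamma)^{-1}$. Khodadadian, Chen and Maguluri [1] proved that off-policy NAC reaches an expected gap of $\epsilon$, from a given initial distribution, with $\tilde O(H^{11}M_{\min}^{-3}\pi_{b,\min}^{-2}\epsilon^{-3})$ samples. Here $\pi_{b,\min}$ is the smallest action probability of $\pi_b$.

Later work reduced $\epsilon^{-3}$ to $\epsilon^{-2}$. With a generative model, the optimal complexity is now attained up to logarithmic factors by model-free methods [10], and up to a constant factor by planning in the empirical model [24]. We determine the leading constant for the data model and the error criterion of [1].

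**Table 1.** Summary of the results. Burn-in conditions are omitted, and $\tilde O$ hides logarithms.

| Algorithm | Reference | Sample complexity | Single trajectory | Comments |
|---|---|---|---|---|
| Off-policy NAC | [1] | $\tilde O(H^{11}M_{\min}^{-3}\pi_{b,\min}^{-2}\epsilon^{-3})$ | ✓ | Best or random iterate |
| Off-policy actor-critic | [9, 11, 18] | $\tilde O(\epsilon^{-2})$ | ✓ | Other parameters suppressed |
| Variance-reduced $Q$-learning | [17] | $\tilde O(H^3M_{\min}^{-1}\epsilon^{-2})$ | ✓ | Estimates $Q^*$ |
| Model-free value iteration | [10] | $\tilde O(SAH^3\epsilon^{-2})$ | ✗ | Optimal up to logarithms |
| Plug-in | [24] | $37^2SAH^3\epsilon^{-2}\log(16SA/\delta)$ | ✗ | All initial states; optimal up to a constant |
| Off-policy NAC | This paper | $(\frac{\boldsymbol\pi}{8}+o(1))H^3M_{\min}^{-1}\epsilon^{-2}\log(SA)$ | ✓ | Last iterate; constant exact as $\gamma\to1$ |

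### 1.1 Main Contributions

*A Sharp Total-Variance Inequality.* Minimax analyses bound the discounted sum of the one-step standard deviations of a value function by $O(H^{3/2})$. We show that the best possible bound is
$$\kappa_\gamma=\frac12\sum_{k\ge1}\sqrt k\,\gamma^k .$$

*Finite-Sample Bounds for Off-Policy NAC.* We keep the multiplicative actor update of [1], use doubling stepsizes, and change the critic. After a burn-in, the error bound is a single term with constant $\kappa_\gamma$. The algorithm uses no importance ratios and does not need to know $\pi_b$. It can run in one pass with $O(SA)$ memory. It can also reuse one batch in every iteration, a possibility raised in [1], and this shortens the burn-in.

*A Matching Lower Bound.* We prove a lower bound with the same constant for every learner and every $\gamma\in[1/2,1)$. The threshold is sharp: the worst-case probability of returning an $\epsilon$-optimal policy goes from $o(1)$ to $1-o(1)$ as $N$ crosses it.

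### 1.2 Related Work

*Natural policy gradient and actor-critic.* Global convergence of the exact method is proved in [2], and geometrically increasing stepsizes are studied in [9, 23]. Sample complexities of order $\epsilon^{-2}$ appear in [15] and, with off-policy Markovian data, in [9, 11, 18]. Of these, [11] assumes only irreducibility, as we do. Barua and Khodadadian [7] obtain the minimax rate up to logarithms for finite-horizon MDPs with a generative model. One of their schedules also doubles the stepsize.

*Minimax bounds.* The total-variance argument and the $H^3$ rate are due to Azar, Munos and Kappen [6], and were extended in [3, 16]. The closest result to ours is that of Zurek and Chen [24], whose upper and lower bounds agree up to a constant factor. Exact minimax constants are a classical subject in statistics [19]. We know of no earlier one for policy learning in discounted MDPs.

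*Techniques.* Our critic combines a recursive difference estimator, as in [12], with a large reference batch, as in [20, 22]. The fact that multiplicative updates average past action values is used in [5, 21]. The analysis of data reuse relies on the absorbing-state device of [3]. The Cauchy–Schwarz step in Lemma 2.1 is the martingale variation bound of Aumann and Maschler [4]. Hiding a good action at a leaf of a tree is standard in lower bounds, for example [26]. The new ingredients are the constant $\kappa_\gamma$, the process that attains it, and an analysis in which neither bound loses a constant factor.

Section 2 gives the algorithm and the results, Section 3 outlines the proofs, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Off-Policy Natural Actor-Critic: Algorithm and Sharp Finite-Sample Bounds

### 2.1 Background on Reinforcement Learning

The MDP has $S$ states, $A\ge2$ actions, a known reward $R(s,a)\in[0,1]$, an unknown kernel $P$, and a discount factor $\gamma\in[1/2,1)$. Policies are stationary and may be randomized. We write $V^\pi$ for the value function of $\pi$, $\pi^*$ for an optimal policy, and $V^*=V^{\pi^*}$. For a distribution $\mu$ on states, $v(\mu)=\sum_s\mu(s)v(s)$. A function of the state is also regarded as a function of the pair $z=(s,a)$. The norm $\|\cdot\|$ is the maximum norm.

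The occupancy measure $x^\pi_\mu(z)=\sum_{k\ge0}\gamma^k\,\mathbb P^\pi_\mu((S_k,A_k)=z)$ has total mass $H$. For every function $v$ of the state,
$$V^\pi(\mu)=\langle x^\pi_\mu,R\rangle,\qquad \langle x^\pi_\mu,\,v-\gamma Pv\rangle=v(\mu).\tag{1}$$
We also define
$$\|f\|_{\rm occ}=\max_{\pi,\mu}\langle x^\pi_\mu,|f|\rangle\le H\|f\|,\qquad \sigma_v(z)=\gamma\sqrt{\operatorname{Var}_{s'\sim P(\cdot|z)}v(s')} .$$
For each $z$, the map $v\mapsto\sigma_v(z)$ is a seminorm bounded by $\|v\|$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 Natural Policy Gradient

Let $\pi_0$ be uniform, $V_0=0$ and $\beta_t=2^t\log A$. Given an action-value estimate $Q_t$, set
$$\pi_{t+1}(a|s)=\frac{\pi_t(a|s)\,e^{\beta_t(Q_t(s,a)-V_t(s))}}{Z_t(s)},\qquad V_{t+1}(s)=V_t(s)+\frac{\log Z_t(s)}{2\beta_t},\tag{2}$$
where $Z_t(s)$ is the normalizer. The first rule is the natural policy gradient step. The second is a temporal-difference step of size $1/2$, in which $\beta_t^{-1}\log Z_t$ serves as the average of $Q_t-V_t$ over actions.

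For the analysis, define
$$\bar Q_0=0,\qquad \bar Q_{t+1}=\tfrac12(\bar Q_t+Q_t),\qquad y_t=\|Q_t-\bar Q_t\|+2^{-t}.$$
The number $y_t$ measures how far the actor lags behind the critic.

### 2.3 A Batched Critic for Off-Policy Prediction

The data are $N$ consecutive transitions generated by $\pi_b$ from an arbitrary state. Fix $\eta\in(0,1/50]$. The first $\lceil\eta N\rceil$ transitions form a pilot run, and $\hat M(z)$ is the empirical frequency of $z$ in it. The remaining data are read in order by the following routine.

**Algorithm 1: Batch$(j)$**

1. Set $n_j(z)=\lfloor j\hat M(z)\rfloor+1$ for each pair $z$.
2. Read new transitions until every $z$ has occurred at least $n_j(z)$ times.
3. Return the kernel whose row $z$ is the empirical law of the first $n_j(z)$ successors of $z$ read in step 2.

Because the counts are fixed before the call, the returned kernel is unbiased although the data are Markovian.

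### 2.4 Off-Policy Natural Actor-Critic Algorithm

Let $L=\log N$, $T=\lceil12HL\rceil$, $K=\eta N/(2T)$ and $N'=(1-13\eta)N$.

**Algorithm 2: Off-Policy NAC**

1. Compute $\hat M$ and set $Q_0=R$. In *reuse mode*, draw $\hat P=\text{Batch}(N')$.
2. For $t=0,\dots,2T-1$:
   - Compute $\pi_{t+1}$ and $V_{t+1}$ by (2).
   - In *reuse mode*, set $Q_{t+1}=R+\gamma\hat PV_{t+1}$.
   - In *one-pass mode*, if $t+1\ne T$, draw $\hat P_t=\text{Batch}(K)$ and set $Q_{t+1}=Q_t+\gamma\hat P_t(V_{t+1}-V_t)$.
   - In *one-pass mode*, if $t+1=T$, draw $\hat P=\text{Batch}(N')$ and set $Q_T=R+\gamma\hat PV_T$.
3. Output $\hat\pi=\pi_{2T}$. If the data run out earlier, output the current policy.

In one-pass mode each kernel is applied to one vector, which is known before the batch is read. Running sums then suffice, so the memory is $O(SA)$. Reuse mode stores the batch.

### 2.5 Finite-Sample Convergence Guarantees

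**Assumption 2.1.** The policy $\pi_b$ gives every action positive probability and induces an irreducible chain on the states.

The chain $X_k=(S_k,A_k)$ then has a positive stationary law $M$. Put
$$M_{\min}=\min_zM(z),\qquad n=NM_{\min},\qquad t_b=\max_{z',z}\mathbb E\big[\min\{k\ge1:X_k=z\}\,\big|\,X_0=z'\big].$$
For an aperiodic chain with mixing time $t_{\rm mix}$, one has $t_b=O(t_{\rm mix}/M_{\min})$. The algorithm uses none of these quantities.

The burn-in condition is that $N\ge3$ and
$$N\ge C_0\,\eta^{-4}L^4\times\begin{cases}t_b+H/M_{\min}&\text{in reuse mode},\\ Ht_b+H^3/M_{\min}&\text{in one-pass mode},\end{cases}\tag{3}$$
where $C_0$ is a sufficiently large absolute constant.

The error of the critic is $\zeta_t=Q_t-R-\gamma PV_t$. A critic that was given $V^*$ and used the main batch would make the error $\xi=\gamma(\hat P-P)V^*$. The first theorem shows that our critic makes almost the same error.

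**Theorem 2.1.** *Under Assumption 2.1 and (3), with probability at least $1-N^{-3}$ the data do not run out and*
$$\|\zeta_{2T}-\xi\|_{\rm occ}\le\eta\sqrt{H^3/n},\qquad\|\xi\|_{\rm occ}\le\eta^2H,\qquad y_{2T}\le N^{-5}.$$

The effect of $\xi$ on the policy is controlled by the next lemma.

**Lemma 2.1.**

1. *For every $\pi$ and $\mu$, $\ \langle x^\pi_\mu,\sigma_{V^\pi}\rangle\le\kappa_\gamma$.*
2. *We have $\frac1{12}\le\kappa_\gamma H^{-3/2}\le\frac{\sqrt{\boldsymbol\pi}}4$, and $\kappa_\gamma H^{-3/2}\to\frac{\sqrt{\boldsymbol\pi}}4$ as $\gamma\to1$.*

We can now state the main result.

**Theorem 2.2.** *Under Assumption 2.1 and (3), the following hold for every initial distribution $\mu$.*

*(a) The last iterate satisfies*
$$V^*(\mu)-\mathbb E\,V^{\hat\pi}(\mu)\le(1+C\eta)\,\kappa_\gamma\sqrt{\frac{2\log(SA+1)}{NM_{\min}}}\le(1+C\eta)\sqrt{\frac{\boldsymbol\pi\log(SA+1)}{8(1-\gamma)^3NM_{\min}}} .$$

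*(b) For $\delta\in[1/N,1)$, with probability at least $1-\delta$,*
$$V^*(\mu)-V^{\hat\pi}(\mu)\le(1+C\eta)\,\kappa_\gamma\,\frac{\sqrt{2\log(3SA/\delta)}+\sqrt{2\log(3/\delta)}}{\sqrt{NM_{\min}}} .$$
*This holds for all $\mu$ simultaneously if $\log(3/\delta)$ is replaced by $\log(3S/\delta)$.*

*(c) In addition, $V^*(\mu)-\mathbb E\,V^{\hat\pi}(\mu)\le C\sqrt{H^4\log A/(NM_{\min})}$.*

Unlike the bound of [1], part (a) has no truncation bias and no error floor caused by a stepsize.

To state the lower bound, let $0<m\le1/(SA)$. An instance consists of an MDP, a behavior policy, the first state of the trajectory, and $\mu$. Let $\mathfrak M(S,A,\gamma,m)$ be the class of instances with at most $S$ states, $A$ actions and discount factor $\gamma$ that satisfy Assumption 2.1 and
$$M_{\min}\ge m,\qquad t_b\le H\log(SA)/m .$$
A learner is any rule, possibly randomized, that maps the trajectory to a policy. It may know everything except $P$.

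**Theorem 2.3.** *For every $\eta\in(0,1)$ there is $G=G(\eta)$ with the following property. Suppose that*
$$S\ge G,\qquad H\log A\ge G\log S,\qquad Nm\ge GH\log(SA).$$
*Then for every learner there is an instance in $\mathfrak M(S,A,\gamma,m)$, with an aperiodic behavior chain, on which*
$$\mathbb P\left(V^*(\mu)-V^{\hat\pi}(\mu)\ge(1-\eta)\,\kappa_\gamma\sqrt{\frac{2\log(SA)}{Nm}}\right)\ge1-\eta .$$

Some relation between $H\log A$ and $\log S$ is necessary. When $H\log A=o(\log S)$, the bound in Theorem 2.2(c) is of smaller order than the one in part (a).

### 2.6 Sample Complexity Analysis

Let $N^\star(\epsilon)$ be the least $N$ for which some learner has expected gap at most $\epsilon$ on all of $\mathfrak M(S,A,\gamma,m)$.

**Corollary 2.3.1.** *Consider any sequence of parameters along which*
$$S\to\infty,\qquad\log S=o(H\log A),\qquad\epsilon\log^2\frac{H^2}{m\epsilon}=o(H).$$
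*Then*
$$N^\star(\epsilon)=(1+o(1))\,\frac{\log(SA)}{2m\epsilon^2}\Big(\sum_{k\ge1}\sqrt k\,\gamma^k\Big)^2 .$$
*If also $\gamma\to1$, then*
$$N^\star(\epsilon)=\Big(\frac{\boldsymbol\pi}8+o(1)\Big)\frac{\log(SA)}{m(1-\gamma)^3\epsilon^2}.$$
*Algorithm 2 attains this complexity in reuse mode. It also does so in one-pass mode if $\epsilon\log^2(H^2/(m\epsilon))=o(1)$.*

*With $\lfloor cN^\star(\epsilon)\rfloor$ samples for a fixed $c>0$, the best worst-case probability of a gap at most $\epsilon$ tends to $1$ if $c>1$, and to $0$ if $c<1$.*

The corollary covers two actions with a long horizon, as well as a fixed discount factor with many actions.

The result of [24] concerns all initial states at once. With $n$ samples per pair it bounds the gap by $37\sqrt{H^3\log(16SA/\delta)/n}$, with no attempt to optimize the constant. For that criterion Theorem 2.2(b) gives $(1+C\eta)\,1.26\sqrt{H^3\log(3SA/\delta)/n}$ from one trajectory. On the other hand, [24] covers every $\epsilon\le H$ and [10] covers that range with little memory, whereas we require (3).

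## 3 Proof Sketch of Our Main Results

### 3.1 Proof Sketch of Theorem 2.1

We begin with deterministic properties of (2), proved in Appendix B.1.

**Proposition 3.1.** *For any sequence $(Q_t)$, the iterates (2) satisfy the following.*

1. *$\|V_{t+1}-V_t\|\le y_t/2$. If $Q_{t+1}=Q_t+\gamma P'(V_{t+1}-V_t)+f$ for a stochastic kernel $P'$, then $y_{t+1}\le\frac{1+\gamma}2y_t+\|f\|$.*
2. *For all $s$, $\ \max_aQ_t(s,a)\le V_t(s)+y_t$ and $\sum_a\pi_t(a|s)Q_t(s,a)\ge V_t(s)-y_t$.*
3. *$\|V_t-V^*\|\le\|\zeta_t\|_{\rm occ}+Hy_t$, and for every $\mu$,*
$$V^*(\mu)-V^{\pi_t}(\mu)\le\underbrace{\langle x_\mu^{\pi_t}-x_\mu^{\pi^*},\zeta_t\rangle}_{\text{critic}}+\underbrace{2Hy_t}_{\text{actor}} .$$

By part 1, the increments of $V_t$ decay geometrically on every sample path, in each half of the run. In one-pass mode, the first half brings $V_T$ close to $V^*$, so the main batch has error close to $\xi$. The second half only estimates small increments, and the error it adds is of second order. In reuse mode $V_t$ depends on $\hat P$, and we remove this dependence one state at a time.

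### 3.2 Proof Sketch of Theorem 2.2

Theorem 2.1 lets us replace $\zeta_{2T}$ by $\xi$ in Proposition 3.1(3). The term $\langle x^{\pi^*}_\mu,\xi\rangle$ has mean zero. In the other term, each $\xi(z)$ is at most about $\sigma_{V^*}(z)\sqrt{2\log(SA)/n}$. Since $V^{\hat\pi}$ is close to $V^*$, Lemma 2.1 finishes the proof.

For Lemma 2.1, consider the reward at time $k$. Its variance is at most $1/4$, and information about it arrives over $k$ transitions. The corresponding $k$ standard deviations therefore sum to at most $\sqrt k/2$. Weighting by $\gamma^k$ and summing gives $\kappa_\gamma$.

### 3.3 Proof Sketch of Theorem 2.3

Equality in Lemma 2.1 requires every reward to be a fair coin whose variance is revealed at a constant rate. One Markov chain achieves this for all rewards at once. It consists of signs $u_j$ with
$$\mathbb E[u_j\mid u_i]=\sqrt{i/j}\;u_i\qquad(0\le i<j).$$

We truncate this chain and slow it down, so that it needs only a bounded number of states. To each of them we attach $(SA)^{1-o(1)}$ state-action pairs and secretly improve one. The improvement is just below $\sqrt{2\log(SA)/n}$ standard deviations, which is too small to be located. A policy that knows the improved pairs gains almost $\kappa_\gamma\sqrt{2\log(SA)/n}$, while a learner gains almost nothing.

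## 4 Conclusion and Future Work

An off-policy NAC algorithm matches the best possible learner in the worst case, including the leading constant. Our results concern a different critic from the $Q$-trace critic of [1], and we make no claim about the latter. Two constants remain undetermined. One is for the regime in which $\log S$ is at least of order $H\log A$. The other is for the criterion that involves all initial states at once, where Theorems 2.2(b) and 2.3 match only if $\log S=o(\log A)$. It would also be useful to shorten the one-pass burn-in, perhaps with the method of [10].

## Appendix A: The Critic

In Appendices A and B we write $\epsilon_*=\sqrt{H^3/n}$ and $u=\epsilon_*\sqrt L$. The constants $C$ do not depend on $C_0$. In both modes, (3) implies that $SA$, $H$, $2T+2$ and $\eta^{-4}$ are at most $N$, and that
$$u/H\le\eta^2C_0^{-1/2}L^{-3/2}.\tag{4}$$

We use the following standard facts [8, Sections 2.4, 2.5 and 2.8]. Let $W$ be a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance at most $v$. Then
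$$\log\mathbb E\,e^{\pm\lambda W}\le\frac{v\lambda^2}{2(1-b\lambda)}\qquad(0<\lambda<1/b).\tag{5}$$
Any variable satisfying (5) obeys Bernstein's inequality $\mathbb P(\pm W>\sqrt{2v\ell}+b\ell)\le e^{-\ell}$. The maximum of $r$ such variables has mean at most $\sqrt{2v\log r}+b\log r$.

### A.1 Visits and Batches

**Lemma A.1.** *Let $N_j(z)$ count the visits to $z$ among $X_0,\dots,X_{j-1}$. For any starting point and any $\eta\in(0,1/2]$,*
$$\mathbb P\big(|N_j(z)-jM(z)|>3\eta jM(z)\big)\le4e^{-\eta^2j/t_b}.$$

*Proof.* Let $\mathsf P$ be the kernel of $(X_k)$. Let $h\in[0,t_b]$ be the expected time to hit $z$, with $h(z)=0$. The mean return time to $z$ is $1/M(z)$ [25], so $\mathsf Ph-h=\mathbf 1_z/M(z)-1$.

Take $\lambda=\pm\eta/t_b$ and $w=1+\lambda h$. Then $w(z)=1$, $|1/w-1|\le2\eta$ and $\max w\le2\min w$. Hence
$$\frac{\mathsf Pw}{w}=1+\frac{\lambda\mathbf 1_z}{M(z)}-\frac\lambda w\le\exp\Big(\lambda\Big(\frac{\mathbf 1_z}{M(z)}-1\Big)+2\eta|\lambda|\Big).$$
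The process $w(X_j)\prod_{i<j}(w/\mathsf Pw)(X_i)$ is a martingale. Therefore
$$\mathbb E\exp\big(-\lambda(N_j(z)/M(z)-j)\big)\le2e^{2\eta|\lambda|j}.$$
Apply Markov's inequality with each sign of $\lambda$. ∎

We analyze Algorithm 2 on an infinite trajectory. This run agrees with the real one whenever it reads at most $N$ transitions.

From the start of any call to Batch, the chain can be generated by giving each pair $z$ an independent list of i.i.d. successors with law $P(\cdot|z)$. The call uses initial segments of these lists, whose lengths are already fixed. So, given the past, its rows are independent empirical laws of $n_j(z)$ i.i.d. samples.

Let $\mathcal E_0$ be the event that $|\hat M/M-1|\le3\eta$ at all pairs. By Lemma A.1 and (3), $\mathbb P(\mathcal E_0^c)\le N^{-5}$. Each batch parameter $j$ in use satisfies $jM_{\min}\ge1/\eta$ and $\eta^2j/t_b\ge10L$. So on $\mathcal E_0$,
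$$(1-3\eta)jM(z)\le n_j(z)\le(1+4\eta)jM(z).$$

Since $(1-3\eta)(1+8\eta)\ge1+4\eta$, Lemma A.1 shows that with probability at least $1-N^{-5}$ every call ends within $(1+9\eta)j$ steps. The total number of transitions read is then at most
$$2\eta N+2\eta N+(1+9\eta)N'\le N .$$
On $\mathcal E_0$ we also have
$$n_{N'}(z)\ge n':=(1-16\eta)n,\qquad n_K(z)\ge\frac{\eta n}{CHL}.\tag{6}$$
In the rest of this appendix we condition on a pilot run in $\mathcal E_0$.

### A.2 A Coarse Variance Bound

The next lemma is the usual total-variance computation [6].

**Lemma A.2.** *Let $x=x^\pi_\mu$ and $x(s)=\sum_ax(s,a)$, and let $P^\pi$ be the state kernel of $\pi$. For every $v$,*
$$\frac{\langle x,\sigma_v\rangle^2}{H}\le\langle x,\sigma_v^2\rangle\le2\|v\|\sum_sx(s)\,|v-\gamma P^\pi v|(s)\le2\|v\|\,\|v-\gamma Pv\|_{\rm occ}.$$

*Proof.* The outer inequalities follow from Cauchy–Schwarz and Jensen. For the middle one, at each state,
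$$\sum_a\pi(a|s)\sigma_v(s,a)^2\le\gamma P^\pi v^2-(\gamma P^\pi v)^2\le-(v^2-\gamma P^\pi v^2)+2\|v\|\,|v-\gamma P^\pi v| .$$
Sum against $x(s)$. By (1) applied to $v^2$, the first term contributes a nonpositive amount. ∎

Since $V^*-\gamma PV^*\ge R\ge0$, identity (1) gives $\|V^*-\gamma PV^*\|_{\rm occ}\le H$. Thus for all $\pi$ and $\mu$,
$$\langle x^\pi_\mu,\sigma_{V^*}^2\rangle\le2H^2.\tag{7}$$

### A.3 Proof of Theorem 2.1

Each concentration bound below holds at all pairs with probability at least $1-N^{-5}$, and we use a bounded number of them.

Bernstein's inequality gives $|\xi|\le C(\sigma_{V^*}\sqrt{L/n}+HL/n)$. By (7) and (4),
$$\|\xi\|_{\rm occ}\le Cu\le\eta^2H.\tag{8}$$
Let $\varrho=(1+\gamma)/2$. Then $\varrho^T\le N^{-6}$ and $\sum_{t\ge0}\varrho^t=2H$. Also $y_0\le2$.

**One-pass mode.** Put $\vartheta=HL/\sqrt{\eta n}$, which is at most $1$ by (3). For $t+1\ne T$,
$$\zeta_{t+1}-\zeta_t=\gamma(\hat P_t-P)(V_{t+1}-V_t).$$
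By Proposition 3.1(1) and Hoeffding's lemma, coordinate $z$ of this increment is conditionally centered and sub-Gaussian with variance proxy $y_t^2/n_K(z)$.

*First half.* We have $\zeta_0=0$ and $y_t\le2\varrho^t$ for $t<T$. Azuma's inequality and (6) give $\|\zeta_{T-1}\|\le C\vartheta$. Proposition 3.1 then gives $\|V_T-V^*\|\le CH\vartheta$ and $\|V_T\|\le2H$.

*Main batch.* The vector $V_T$ is fixed before $\hat P$ is drawn, and $\zeta_T=\gamma(\hat P-P)V_T$. By Hoeffding's inequality,
$$\|\zeta_T\|\le CH\sqrt{L/n}\le C\vartheta,\qquad\|\zeta_T-\xi\|\le C\|V_T-V^*\|\sqrt{L/n}\le C\vartheta^2 .$$
Proposition 3.1(1) with $P'=P$ and $f=\zeta_T-\zeta_{T-1}$ gives $y_T\le C\vartheta$.

*Second half.* For $t\ge T$ we have $y_t\le\varrho^{t-T}y_T$, so $y_{2T}\le N^{-5}$. Apply Azuma's inequality conditionally on the history up to the computation of $Q_T$. It gives $\|\zeta_{2T}-\zeta_T\|\le C\vartheta y_T\le C\vartheta^2$. Hence, by (3),
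$$\|\zeta_{2T}-\xi\|_{\rm occ}\le CH\vartheta^2=\frac{CH^3L^2}{\eta n}\le\eta\epsilon_* .$$

**Reuse mode.** Proposition 3.1(1) applies at every step with $P'=\hat P$ and $f=0$, so $y:=y_{2T}\le N^{-5}$. Write $V=V_{2T}$, $\zeta=\zeta_{2T}$ and $e=V-V^*$. Then $\zeta=\xi+\omega$, where $\omega=\gamma(\hat P-P)e$. Let $\hat V^*$ be the optimal value function under $\hat P$. Proposition 3.1(2) bounds the empirical Bellman residual of $V$ by $y$, so $\|V-\hat V^*\|\le Hy$.

*Decoupling.* We follow [3]. For a state $s$ and $c\in[0,H]$, replace coordinate $s$ of the empirical Bellman optimality operator by the constant $c$. Let $V^{s,c}\in[0,H]^S$ be the fixed point of the resulting operator. It is independent of the rows $\hat P(\cdot|s,a)$, it is $1$-Lipschitz in $c$, and it equals $\hat V^*$ when $c=\hat V^*(s)$.

Apply Bernstein's inequality at each pair $(s,a)$ to $V^{s,c}-V^*$, for all $c\in\{0,H/N,\dots,H\}$. One of these vectors is within $2H/N$ of $e$. Therefore
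$$|\omega|\le C\big(\sigma_e\sqrt{L/n}+HL/n\big).\tag{9}$$

*Closing the bound.* Let $X=\|\zeta\|_{\rm occ}$. By Proposition 3.1(2),
$$V-\gamma PV=V-Q_{2T}+R+\zeta\ge-y-|\zeta| .$$
Using $|f|=f+2f_-$ and (1), we get $\|V-\gamma PV\|_{\rm occ}\le\|V\|+2Hy+2X\le2H+2X$. So $\|e-\gamma Pe\|_{\rm occ}\le3H+2X$. Lemma A.2 and (9) now give
$$\|\omega\|_{\rm occ}\le C\frac uH\sqrt{\|e\|(H+X)}+C\frac{u^2}H.\tag{10}$$

First insert $\|e\|\le2H$ in (10). With (8) this gives $X\le Cu(1+X/H)$, so $X\le Cu$ by (4). Proposition 3.1(3) then gives $\|e\|\le Cu$. Inserting this in (10) and using (4) again,
$$\|\omega\|_{\rm occ}\le Cu\sqrt{u/H}\le\eta\epsilon_* .\qquad∎$$

## Appendix B: Off-Policy Natural Actor-Critic Algorithm

### B.1 Proof of Proposition 3.1

Since $\beta_{t+1}=2\beta_t$, induction on (2) gives
$$\pi_t(a|s)=A^{-1}\exp\big(\beta_t(\bar Q_t(s,a)-V_t(s))\big).$$
By the Gibbs variational formula,
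$$V_t(s)=\max_p\Big\{\sum_ap(a)\bar Q_t(s,a)-2^{-t}\,\frac{\mathrm{KL}(p\,\|\,\text{uniform})}{\log A}\Big\},\tag{11}$$
and the maximum over distributions $p$ is attained at $\pi_t(\cdot|s)$. The ratio in (11) lies in $[0,1]$.

(1) Comparing (11) at $t$ and $t+1$ gives
$$\|V_{t+1}-V_t\|\le\|\bar Q_{t+1}-\bar Q_t\|+2^{-t-1}=y_t/2 .$$
The recursion for $y_t$ follows from
$$Q_{t+1}-\bar Q_{t+1}=\tfrac12(Q_t-\bar Q_t)+\gamma P'(V_{t+1}-V_t)+f .$$

(2) By (11), $\max_a\bar Q_t(s,a)-2^{-t}\le V_t(s)\le\sum_a\pi_t(a|s)\bar Q_t(s,a)$. Replacing $\bar Q_t$ by $Q_t$ costs at most $\|Q_t-\bar Q_t\|$.

(3) Identity (1) gives $\langle x^\pi_\mu,R+\zeta_t\rangle=V_t(\mu)+\langle x^\pi_\mu,Q_t-V_t\rangle$ for every $\pi$. By part 2,
$$V^*(\mu)+\langle x^{\pi^*}_\mu,\zeta_t\rangle\le V_t(\mu)+Hy_t,\qquad V^{\pi_t}(\mu)+\langle x^{\pi_t}_\mu,\zeta_t\rangle\ge V_t(\mu)-Hy_t .$$
Subtracting gives the bound on the gap. Using $V^{\pi_t}\le V^*$ gives the bound on $\|V_t-V^*\|$. ∎

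### B.2 Proof of Lemma 2.1

(1) Run $\pi$ from $\mu$ and let $R_k=R(S_k,A_k)$. For $0\le t<k$ define
$$D_{t,k}=\mathbb E[R_k\mid S_0,A_0,\dots,S_t,A_t,S_{t+1}]-\mathbb E[R_k\mid S_0,A_0,\dots,S_t,A_t].$$
By the Markov property,
$$\gamma^{t+1}\big(V^\pi(S_{t+1})-PV^\pi(S_t,A_t)\big)=\sum_{k>t}\gamma^kD_{t,k}.$$
Jensen's and Minkowski's inequalities give
$$\gamma^t\,\mathbb E\,\sigma_{V^\pi}(S_t,A_t)\le\Big\|\sum_{k>t}\gamma^kD_{t,k}\Big\|_{L^2}\le\sum_{k>t}\gamma^k\|D_{t,k}\|_{L^2}.\tag{12}$$

For fixed $k$, the variables $D_{0,k},\dots,D_{k-1,k}$ are distinct increments of the Doob martingale of $R_k$. So $\sum_{t<k}\|D_{t,k}\|_{L^2}^2\le\operatorname{Var}(R_k)\le1/4$. By Cauchy–Schwarz, $\sum_{t<k}\|D_{t,k}\|_{L^2}\le\sqrt k/2$. Summing (12) over $t$ proves the claim.

(2) The binomial series gives
$$\Gamma(3/2)\,H^{3/2}=\sum_{k\ge0}\frac{\Gamma(k+3/2)}{\Gamma(k+1)}\gamma^k .$$
By log-convexity of $\Gamma$, the $k$th coefficient lies between $\sqrt k$ and $\sqrt{k+1}$. Hence
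$$2\kappa_\gamma\le\frac{\sqrt{\boldsymbol\pi}}2H^{3/2}\le2\kappa_\gamma+H,$$
which gives the upper bound and the limit. For the lower bound, keep only the terms of $\kappa_\gamma$ with $k\ge H/2$. Since $H\ge2$, we have $\gamma^{\lceil H/2\rceil}\ge\gamma^H\ge1/4$. So $\kappa_\gamma\ge\frac18H\sqrt{H/2}\ge H^{3/2}/12$. ∎

### B.3 Proof of Theorem 2.2

Let $\mathcal E\subset\mathcal E_0$ be the event constructed in the proof of Theorem 2.1. Write $\hat x=x^{\hat\pi}_\mu$, $x^*=x^{\pi^*}_\mu$ and $U=V^*-V^{\hat\pi}$. On $\mathcal E$, Proposition 3.1(3) gives, for every $\mu$,
$$U(\mu)\le\langle\hat x,\xi\rangle-\langle x^*,\xi\rangle+3\eta\epsilon_* .\tag{13}$$
In particular $\|U\|\le3\eta^2H$.

Since $U-\gamma P^{\hat\pi}U\ge0$, Lemma A.2 and (1) give $\langle\hat x,\sigma_U\rangle\le\sqrt{2H}\,\|U\|\le\eta H^{3/2}$. Put $\bar\sigma=\sigma_{V^*}+\eta\sqrt H$. Using $\sigma_{V^*}\le\sigma_{V^{\hat\pi}}+\sigma_U$ and Lemma 2.1, we obtain on $\mathcal E$
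$$\max\{\langle\hat x,\bar\sigma\rangle,\langle x^*,\bar\sigma\rangle\}\le\kappa_\gamma+2\eta H^{3/2}\le(1+24\eta)\kappa_\gamma.\tag{14}$$

Let $W(z)=\sqrt{n'}\,\xi(z)/\bar\sigma(z)$. Given a pilot run in $\mathcal E_0$, each $W(z)$ satisfies (5) with
$$v=1,\qquad b=\frac{\sqrt H}{\eta\sqrt{n'}}\le\frac\eta L,$$
by (6) and (4). From (13) and (14), on $\mathcal E$,
$$U(\mu)\le(1+C\eta)\frac{\kappa_\gamma}{\sqrt n}\max_zW(z)_+-\langle x^*,\xi\rangle+C\eta\frac{\kappa_\gamma}{\sqrt n}.\tag{15}$$

(a) Given a pilot run in $\mathcal E_0$, the variable $\langle x^*,\xi\rangle$ has mean zero. The maximal inequality, applied to the $W(z)$ and the constant $0$, gives
$$\mathbb E\max_zW(z)_+\le(1+\eta)\sqrt{2\log(SA+1)} .$$
The gap is always at most $H$, and the right side of (15) is always at least $-H^2$. So the complement of $\mathcal E$ adds at most $2H^2N^{-3}\le\eta\epsilon_*$ to the expectation. This proves the first inequality. The second follows from Lemma 2.1(2).

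(b) The variable $\sqrt{n'}\langle x^*,\xi\rangle/\langle x^*,\bar\sigma\rangle$ is a fixed convex combination of the $W(z)$. By Jensen's inequality it also satisfies (5). Apply Bernstein's inequality to its negative with $\ell=\log(3/\delta)$, and to each $W(z)$ with $\ell=\log(3SA/\delta)$. In both cases $\ell\le3L$, so $b\ell\le\eta\sqrt{2\ell}$. Now use (14), (15) and $N^{-3}\le\delta/3$. For the simultaneous statement, take a union bound over the $S$ point masses $\mu$ and use linearity in $\mu$.

(c) We use a trajectory tree [14], drawn independently of the data. Its root has law $\mu$, and every node has one independently drawn successor for each action. Let $\mathcal T_k$ be the set of pairs at depth $k$, so $|\mathcal T_k|\le\min(A^{k+1},SA)$. Any policy can be run inside the tree. Hence
$$\mathbb E^\pi_\mu f(S_k,A_k)\le\mathbb E\max_{z\in\mathcal T_k}f(z)\quad\text{for all }\pi\text{ and }f .$$

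Integrating Bernstein's inequality gives $\mathbb E\max_{z\in\mathcal T}W(z)_+^2\le C\log(|\mathcal T|+1)$ for any fixed set of pairs $\mathcal T$. Therefore
$$\mathbb E\langle\hat x,W_+^2\rangle\le C\sum_{k\ge0}\gamma^k(k+1)\log A=CH^2\log A .$$
By (7), $\langle\hat x,\bar\sigma^2\rangle\le CH^2$. Cauchy–Schwarz gives $\mathbb E\langle\hat x,\xi\rangle_+\le C\sqrt{H^4\log A/n}$. Insert this in (13), and treat the complement of $\mathcal E$ as in (a). ∎

### B.4 Proof of Corollary 2.3.1

Let $N_0=2\kappa_\gamma^2\log(SA)/(m\epsilon^2)$ and $N=\lfloor cN_0\rfloor$ for a fixed $c>0$. Then $\log N=O(\log(H^2/(m\epsilon)))$, and $Nm/(H\log(SA))$ is of order $H^2/\epsilon^2$.

The hypotheses on $\epsilon$ therefore imply (3) throughout the class, in the stated modes, for some sequence $\eta\to0$. They also imply that the conditions of Theorem 2.3 eventually hold for every fixed $\eta$.

For $c>1$, apply Theorem 2.2(a), and Theorem 2.2(b) with $\delta=1/\log(SA)$. For $c<1$, apply Theorem 2.3. This also excludes all smaller sample sizes, because a learner may discard data. Lemma 2.1(2) gives the constant $\boldsymbol\pi/8$. ∎

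## Appendix C: Proof of Theorem 2.3

It suffices to take $\eta\le1/100$ and to prove the theorem with the factor $1-C\eta$ in front of $\kappa_\gamma$. We write $C_\eta$ for quantities that depend only on $\eta$. The constant $G$ is chosen last.

### C.1 Parameters

*Time scale.* By Lemma 2.1(2), the function $c(\gamma)=(1-\gamma)^{3/2}\kappa_\gamma$ extends to a positive continuous function on $[1/4,1]$. So there is $\eta'\in(0,1/2]$, depending only on $\eta$, such that $\tilde\gamma=(1-\eta')\gamma$ satisfies $c(\tilde\gamma)\ge(1-\eta)c(\gamma)$. Since $\tilde\gamma\in[1/4,1-\eta']$, there is an integer $k\ge2$, depending only on $\eta$, with
$$\frac12\sum_{j=1}^k\sqrt j\,\tilde\gamma^j\ge(1-\eta)\kappa_{\tilde\gamma}.$$
Put $h=H(1-\tilde\gamma)\ge\max(1,\eta'H)$ and $p=(1-\eta')/h$. Then
$$\gamma(1-p)=1-\frac1h,\qquad\gamma ph=\tilde\gamma,\qquad\frac1{2H}\le p<\frac1h .\tag{16}$$

*Tree size.* Let $B=1$ if $\log S\le\eta\log A$, and $B=\lceil S^{1-\eta}\rceil$ otherwise. Put $d=\lceil\log_AB\rceil$ and $J=B(A-1)$. In the first case $d=0$. In the second case $d\le1+\log S/\log A\le2H/(\eta G)$. So for large $G$,
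$$3d\le\eta h,\qquad8kB(d+2)\le S,\qquad(1-2\eta)\log(SA)\le\log J\le\log(SA).\tag{17}$$

*Signal strength.* Put
$$\theta=\sqrt{\frac{2(1-10\eta)\log J}{Nm}},\qquad\lambda=2\theta\sqrt{k/p}.$$
Then $\lambda\le4\sqrt{k/G}$. We may therefore assume $k\lambda\le\eta$ and $p\lambda\le1/(2H)$.

### C.2 The Instances

Take $B$ leaves of the complete $A$-ary tree of depth $d$, together with their ancestors. A state is a triple $(i,u,w)$, consisting of a level $i\in\{0,\dots,k-1\}$, a sign $u\in\{\pm1\}$ and a node $w$ of this tree. There are at most $2kB(d+1)\le S$ states. The reward is $(1+u)/2$. The trajectory starts at $s_0=(0,+1,\text{root})$, and $\mu$ is the point mass at $s_0$.

The node moves deterministically. At an internal node, the actions are mapped onto its children. At a leaf, one action returns to the root and the other $A-1$ stay at the leaf. We call these $J$ staying leaf-action pairs *arms*. Any node can be reached from any other within $3d$ steps.

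Call $\phi=(i,u)$ the *phase*. At each step the phase is unchanged with probability $1-p$. Otherwise a *tick* occurs: the level becomes $i+1$ modulo $k$, and a new sign is drawn. In the base model $P_0$, the new sign has mean $\rho_iu$, where $\rho_i=\sqrt{i/(i+1)}$.

An instance $P_\iota$ is given by one marked arm $\iota_\phi$ for each of the $2k$ phases. It differs from $P_0$ only at the pairs $(\phi,\iota_\phi)$. There, the sign drawn at a tick has mean
$$\rho_iu+b_i,\qquad b_i=\frac\theta{\sqrt{p(i+1)}} .$$

At a marked pair, write $1+r$ for the ratio of the transition probabilities under $P_\iota$ and $P_0$. Then $r=0$ if there is no tick, and $r=b_iu'/(1+\rho_iuu')$ at a tick with new sign $u'$. Since $1-\rho_i^2=1/(i+1)$,
$$|r|\le\lambda,\qquad\mathbb E_0r=0,\qquad\mathbb E_0r^2=\frac{pb_i^2}{1-\rho_i^2}=\theta^2.\tag{18}$$
In particular $P_\iota$ is a valid kernel.

### C.3 The Behavior Policy

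The policy $\pi_b$ depends only on the node. At an internal node, it picks a child with probability proportional to the number of leaves below that child, and then a uniform action leading to it. So each descent ends at a uniform leaf. At a leaf, it plays each arm with probability $q\le1/(2(A-1))$, and otherwise returns to the root.

*Frequencies.* Let $\nu$ be the stationary law of the node-action chain. Consider one cycle from the root up to and including the next return action. Its mean length is $d+(1-(A-1)q)^{-1}\le d+2$. A given pair that is not an arm is played in the cycle with probability at least $1/(AB)$. Hence
$$\nu(\text{arm})=\frac q{B\,(1+d(1-(A-1)q))},\qquad\nu(\text{any other pair})\ge\frac1{AB(d+2)} .$$

Put $\nu_0=2km/(1-\eta)$. By (17) and $m\le1/(SA)$, we have $\nu_0\le1/(2AB(d+2))$. By continuity we can choose $q$ so that $\nu(\text{arm})=\nu_0$. This choice does not depend on $\iota$.

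*Hitting time.* Fix a target pair with phase $\phi$. Each tick produces either sign with probability at least $(1-\lambda)(1-\rho_i)/2\ge1/(8k)$. So from any starting point, the next entry into $\phi$ takes expected time at most $8k^2/p$.

After that entry, the target is played within $3d+1$ steps if three things happen:

- No tick occurs for $3d$ steps. This has probability at least $1-3dp\ge1/2$.
- The node returns to the root at its first opportunity, unless it is already there. This has probability at least $1/2$.
- The node then moves directly to the target node, and the target action is played. This has probability at least $\min\{q/B,1/(2AB)\}\ge\nu_0$.

Repeating such attempts shows that the chain is irreducible and that
$$t_b\le\frac4{\nu_0}\Big(\frac{8k^2}p+3d+1\Big)\le\frac{C_\eta H}m.\tag{19}$$
The chain is aperiodic because an arm leaves the state unchanged with probability $1-p>0$.

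*Stationary law.* The level process and the node-action process are independent Markov chains, and neither depends on the sign. Their joint stationary law is the product of the uniform law and $\nu$.

Condition on both paths in the stationary chain. At a tick out of level $i$, the conditional means of the old and new signs satisfy $|\mathbb Eu'|\le\rho_i|\mathbb Eu|+b_i$. Since $\rho_0=0$, we always have $|\mathbb Eu|\le\sum_ib_i\le k\lambda\le\eta$. Consequently,
$$(1-\eta)\frac{\nu(w,a)}{2k}\le M(i,u,w,a)\le(1+\eta)\frac{\nu(w,a)}{2k}.$$
So $M_{\min}\ge m$, and in every phase each arm has frequency at most $m(1+\eta)/(1-\eta)$. Together with (19), this places every $P_\iota$ in $\mathfrak M(S,A,\gamma,m)$ once $\log G\ge C_\eta$.

### C.4 The Value of Knowing the Marks

Under $P_0$ all policies have the same value function $v$. By (16), its Bellman equation is solved by
$$v(i,u,w)=\frac H2+\frac h2\,u\,a_i,\qquad a_0=1,\qquad a_i=\sum_{j=i}^k\tilde\gamma^{\,j-i}\sqrt{i/j}\quad(1\le i\le k).$$
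Indeed, $a_i=1+\tilde\gamma\rho_ia_{i+1}$ for $0\le i<k$, and $a_k=a_0$.

The function $R+\gamma P_\iota v-v$ vanishes except at the marked pairs. At a marked pair whose phase has level $i$, it equals
$$g_i=\gamma p\,\frac h2\,a_{i+1}b_i=\frac\theta{2\sqrt p}\sum_{j=i+1}^k\frac{\tilde\gamma^{\,j-i}}{\sqrt j},\qquad0\le g_i\le C_\eta\theta\sqrt H .$$
Let $x^\pi_\iota$ be the occupancy measure of $\pi$ from $s_0$ under $P_\iota$. By (1),
$$V^\pi_\iota(s_0)-v(s_0)=\sum_{\phi=(i,u)}g_i\,x^\pi_\iota(\phi,\iota_\phi).\tag{20}$$

Consider the policy that takes a shortest path to the marked arm of the current phase and then keeps playing it. Let $\tau_i$ be the time at which level $i$ is first entered. By (16), $\mathbb E\gamma^{\tau_i}=\tilde\gamma^i$. During the first stay at level $i$, the expected discounted number of plays of the marked arm is at least
$$\tilde\gamma^i\sum_{j\ge3d}(1-1/h)^j\ge(1-\eta)h\tilde\gamma^i,$$
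by (17). Therefore
$$V^*_\iota(s_0)-v(s_0)\ge(1-\eta)h\sum_{i<k}\tilde\gamma^ig_i=(1-\eta)\frac{\theta h}{2\sqrt p}\sum_{j=1}^k\sqrt j\,\tilde\gamma^j .$$
Now $h/\sqrt p\ge h^{3/2}$ and $h^{3/2}\kappa_{\tilde\gamma}=H^{3/2}c(\tilde\gamma)$. The choices of $k$ and $\eta'$ then give
$$V^*_\iota(s_0)-v(s_0)\ge(1-\eta)^3\theta\kappa_\gamma.\tag{21}$$

### C.5 No Learner Finds the Marks

We first bound $x^\pi_\iota$ by a measure that does not depend on $\iota$. By (18), each tick multiplies the likelihood ratio of $P_\iota$ to $P_0$ by at most $1+\lambda$, and other steps leave it unchanged. Hence, for every $\pi$ and $\iota$,
$$x^\pi_\iota(z)\le\bar x^\pi(z):=\sum_{j\ge0}\gamma^j\,\mathbb E_0^\pi\big[(1+\lambda)^{\#\{\text{ticks in the first }j\text{ steps}\}}\mathbf 1\{X_j=z\}\big].$$
The total mass of $\bar x^\pi$ is $\sum_j\gamma^j(1+p\lambda)^j\le2H$.

Fix a phase $\phi$ and the marks of all other phases. Let $\mathbb P_\alpha$ be the law of the data when $\iota_\phi=\alpha$, and let $\mathbb P_\circ$ be its law when $\phi$ has no mark. Put $\Lambda_\alpha=d\mathbb P_\alpha/d\mathbb P_\circ$. Let $N_\alpha$ be the number of transitions observed from the pair $(\phi,\alpha)$.

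By Taylor's theorem, (18) and $\lambda\le\eta$, one such transition satisfies
$$\mathbb E_\alpha(1+r)^\eta=\mathbb E_0(1+r)^{1+\eta}\le e^{\eta\psi},\qquad\psi:=\frac{(1+\eta)\theta^2}{2(1-\eta)} .$$
Iterating along the trajectory gives $\mathbb E_\alpha[\Lambda_\alpha^\eta e^{-\eta\psi N_\alpha}]\le1$.

By Lemma A.1 and (19), outside an event of $\mathbb P_\alpha$-probability at most $4e^{-G/C_\eta}$,
$$\psi N_\alpha\le(1+3\eta)\Big(\frac{1+\eta}{1-\eta}\Big)^2(1-10\eta)\log J\le(1-2\eta)\log J .$$
Markov's inequality now yields
$$\mathbb P_\alpha(\Lambda_\alpha>J^{1-\eta})\le J^{-\eta^2}+4e^{-G/C_\eta}.$$

On the event $\Lambda_\alpha\le J^{1-\eta}$, change the measure to $\mathbb P_\circ$, which does not depend on $\alpha$. Since $\sum_\alpha\bar x^{\hat\pi}(\phi,\alpha)\le2H$, we obtain
$$\frac1J\sum_\alpha\mathbb E_\alpha\,\bar x^{\hat\pi}(\phi,\alpha)\le2H\big(J^{-\eta}+J^{-\eta^2}+4e^{-G/C_\eta}\big).$$

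Draw the marks independently and uniformly, and sum over the $2k$ phases. By (20), the mean of the nonnegative variable $V^{\hat\pi}_\iota(s_0)-v(s_0)$ is at most
$$C_\eta\theta H^{3/2}\big(J^{-\eta^2}+e^{-G/C_\eta}\big).$$
By (17) and Lemma 2.1(2), this is at most $\eta^2\theta\kappa_\gamma$ for large $G$.

The same bound on the mean must hold for some fixed $\iota$. For that instance, Markov's inequality gives $V^{\hat\pi}_\iota(s_0)-v(s_0)\le\eta\theta\kappa_\gamma$ with probability at least $1-\eta$. On this event, (21) and (17) give
$$V^*_\iota(s_0)-V^{\hat\pi}_\iota(s_0)\ge(1-4\eta)\theta\kappa_\gamma\ge(1-C\eta)\,\kappa_\gamma\sqrt{\frac{2\log(SA)}{Nm}} .\qquad∎$$
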